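# Approximate Markov Constraints in Quantum Information Theory – The Linden-Winter Conjecture Fails, and the Zhang-Yeung Inequality Holds up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The four-party inequalities for the von Neumann entropy due to Linden and Winter, to Cadney, Linden and Winter, and to Majenz all require that $\varepsilon=I(A:C|B)+I(B:C|A)$ vanishes exactly. Linden and Winter conjectured that their constraints can be replaced by linear penalty terms.

We disprove this conjecture. There are classical states with $I(A:C|B)=I(A:B|D)=I(C:D)=0$ for which $I(B:C|A)$ tends to zero while $I(C:AB)$ diverges.

We then prove a replacement without constraints. Every finite-dimensional four-party quantum state satisfies, for all $s\ge1$,
$$I(C:AB)\le I(C:D)+I(A:B|D)+\tfrac1s\,I(A:B|C)+c\,s^2L^4\varepsilon ,$$
where $c$ is universal and $L=\log(2|C|/\min\{\varepsilon,1\})$. The case $s=1$ is the Zhang-Yeung inequality with two coefficients enlarged by a factor of order $L^4$. The last two terms can also be replaced by $c|C|^2L\sqrt\varepsilon$, which for fixed $|C|$ is optimal up to the factor $L$. Both bounds rest on a dimension-independent structure theorem for states with small $\varepsilon$.

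As $L$ is unbounded, these results do not decide whether the four-party quantum entropy cone equals the von Neumann cone.

## 1 Prologue

Suppose that Alice and Bob hold systems $A$ and $B$, and that each of them alone knows as much about a third system $C$ as the two do together. Then this knowledge has been duplicated, so it must be classical: there is a random variable that both can read and that accounts for all of it. This observation underlies the constrained entropy inequalities of [LW05, CLW12, Maj17].

The observation needs the duplication to be perfect. Linden and Winter expected a small imperfection to cause a proportionally small error in their inequality. They based this on a hoped-for robust structure theorem for quantum Markov chains, but the natural form of such a theorem turned out to be false [ILW08]. Majenz removed one of their three constraints and asked whether another one can go [Maj17]. Whether the classical inequality of Zhang and Yeung holds for four quantum parties is also open [Fan26, Sun26].

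This paper studies what happens when the constraints hold only approximately. Section 2 collects the tools. In Section 3 we review the constrained inequalities and show that the conjecture is false. In Section 4 we show that approximately duplicated knowledge is carried by local observables on which Alice and Bob nearly agree. In Section 5 Alice measures these observables weakly, and the outcomes take the place of the shared random variable. This yields the two inequalities stated in the abstract.

## 2 Introduction

### 2.1 Systems, distances and entropies

All quantum systems are finite-dimensional, $|C|$ is the dimension of $C$, and identity factors are suppressed. Logarithms are natural. We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.

We freely use strong subadditivity, the chain rule, data processing, Uhlmann's theorem and the standard bounds
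$$I(B:C)\le2\log|C|,\qquad \rho_{BC}\le|C|\,\rho_B\otimes\mathbb 1_C,\qquad \operatorname{tr}\sqrt\rho\sqrt\sigma\ge F(\rho,\sigma)^2 .$$

Some of our measurements have outcomes $Z\in\mathbb R^k$. In that case $I(Z:B)$ is the Holevo quantity, $h(Z)$ is the differential entropy, and $h(Z|B)=h(Z)-I(Z:B)$. All densities that occur are continuous with Gaussian tails. These quantities are therefore finite, and the usual rules carry over by discretization.

### 2.2 Mutual information and fidelity

Near a product state, the mutual information is almost linear in the infidelity.

**Lemma 2.1.** *Suppose that $1-F(\rho_{BC},\rho_B\otimes\pi_C)^2\le\delta$ for some state $\pi_C$. Then for all $\lambda\in(0,1]$,*
$$I(B:C)\le4(\delta+\lambda)\log\frac{2|C|}{\lambda}.$$

*Proof.* Let $d=|C|$, $\rho=\rho_{BC}$ and $\sigma=\rho_B\otimes\big((1-\lambda)\pi_C+\lambda\mathbb 1/d\big)$. Then
$$I(B:C)\le D(\rho\|\sigma),\qquad 1-F(\rho,\sigma)^2\le\delta+\lambda,\qquad \rho\le(d^2/\lambda)\,\sigma .$$
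Given eigendecompositions $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jq_j|v_j\rangle\langle v_j|$, define the distributions $P_{ij}=p_i|\langle u_i|v_j\rangle|^2$ and $Q_{ij}=q_j|\langle u_i|v_j\rangle|^2$ as in [NS09]. With sums over the support of $P$,
$$D(\rho\|\sigma)=\sum P\log\frac PQ=\int_0^\infty\Big(\frac1{1+t}-\sum\frac{PQ}{Q+tP}\Big)\frac{dt}t .$$
The bracket is at most $t\sum P^2/Q=t\operatorname{tr}\rho^2\sigma^{-1}\le td^2/\lambda$. By the Cauchy-Schwarz inequality it is also at most
$$\frac{1-(\operatorname{tr}\sqrt\rho\sqrt\sigma)^2}{1+t}\le\frac{2(\delta+\lambda)}{1+t}.$$
We use the first bound for $t\le\lambda^2/d^2$ and the second one otherwise. This gives $D(\rho\|\sigma)\le\lambda+2(\delta+\lambda)\log(1+d^2/\lambda^2)$, which implies the claim. ∎

## 3 Constrained entropy inequalities

For a four-party state we write
$$\varepsilon=I(A:C|B)+I(B:C|A),\qquad \Delta=I(C:AB)-I(C:D)-I(A:B|D).$$

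### 3.1 The Linden-Winter inequality and its generalization

**Theorem 3.1** (Linden and Winter [LW05]). *If $\varepsilon=0$ and $I(A:B|D)=0$, then $I(C:AB)\le I(C:D)$.*

**Theorem 3.2** (Majenz [Maj17]). *If $\varepsilon=0$, then $\Delta\le0$.*

Neither statement follows from strong subadditivity and weak monotonicity. Both are proven with the structure theorem for exact quantum Markov chains [HJPW04]. The second was presented as progress on the following conjecture.

**Conjecture 3.3** (Linden and Winter [LW05]). *There are constants $\kappa_1,\kappa_2,\kappa_3$ such that all four-party states satisfy*
$$I(C:AB)\le I(C:D)+\kappa_1I(A:C|B)+\kappa_2I(B:C|A)+\kappa_3I(A:B|D).$$

### 3.2 The classical situation

Classical states obey the inequality of Zhang and Yeung [ZY98],
$$I(A:B)\le2I(A:B|C)+I(A:B|D)+I(C:D)+\varepsilon. \tag{3.1}$$
One of the families of Matúš [Mat07] extends it to $\Delta\le I(A:B|C)/s+O(s\varepsilon)$ for all $s\ge1$. The proofs copy random variables and do not apply to quantum systems. Indeed, (3.1) can fail when every term is conditioned on a fifth, quantum, system [Fan26, Sun26].

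Kaced and Romashchenko [KR13] showed that the classical version of Theorem 3.2 is *essentially conditional*, that is, no inequality $\Delta\le\kappa\varepsilon$ holds. This already excludes $\kappa_3=1$ in Conjecture 3.3. The following examples work for every $\kappa_3$ and show how large the failure is.

### 3.3 Counterexamples

**Theorem 3.4.** *For every integer $n\ge2$ there is a classical state with $|C|=n^5$ and*
$$I(A:C|B)=I(A:B|D)=I(C:D)=0,$$
$$I(B:C|A)=O\Big(\frac{\log n}n\Big),\qquad I(C:AB)\ge\log(n-1).$$
*In particular, Conjecture 3.3 is false.*

*Proof.* Let $N=n^5$, $k=n^4$ and $r=n^3$, and let $D$ be a uniformly random $k$-element subset of $\{1,\dots,N\}$. Form $A$ by adding $r$ uniformly random new elements to $D$. Form $B$ in the same way, independently given $D$. Then $I(A:B|D)=0$. The set $E=(A\cap B)\setminus D$ is empty with probability at most $(1-r/N)^r\le e^{-n}$.

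The variable $C$ is an element of $B$, chosen by a rule with a parameter $\theta\in[0,1]$.

* With probability $|B\setminus A|/|B|$, choose it uniformly from $B\setminus A$.
* Otherwise, if $E$ is empty, choose it uniformly from $D$.
* Otherwise, choose it uniformly from $D$ with probability $\theta$, and uniformly from $E$ with probability $1-\theta$.

The probability of $C\in D$ is at most $e^{-n}$ for $\theta=0$ and at least $n/(n+1)$ for $\theta=1$. We can therefore fix $\theta$ such that it equals $1/n=k/N$.

The joint distribution is invariant under permutations of the ground set. Given $D$, the variable $C$ is hence uniform on $D$ and uniform on its complement. By the choice of $\theta$ it is uniform on the whole ground set, so $I(C:D)=0$.

Given $A$ and $B$, it is likewise uniform on $A\cap B$ and on $B\setminus A$. By the first part of the rule it is uniform on $B$. Thus $I(A:C|B)=0$ and
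$$I(C:AB)=\log\frac N{k+r}\ge\log(n-1).$$

Finally, $u=\mathbb P[C\notin A]\le1/(n+1)$. With $h_2$ the binary entropy,
$$I(B:C|A)=H(C|A)-\log(k+r)\le h_2(u)+u\log\frac N{k+r}=O\Big(\frac{\log n}n\Big).\qquad∎$$

Exchanging $A$ and $B$, we see that neither of the two constraints in Theorem 3.2 can be traded for a linear penalty, even when the other one is kept. The next example has a binary system $C$.

**Theorem 3.5.** *For all sufficiently small $t>0$ there is a classical state with $|C|=2$, $I(A:B|D)=I(C:D)=0$, $\varepsilon\le t^4$ and $\Delta\ge t^2/50$.*

*Proof.* We begin with continuous variables. Let $D,N_1,N_2$ be independent standard Gaussians, and set
$$A=D+tN_1,\qquad B=D+tN_2,\qquad S=(N_1+N_2)/\sqrt2,\qquad M=(A+B)/2 .$$
Let $C\in\{\pm1\}$ have conditional mean $\frac12\sin S$ given $D,N_1,N_2$. Then $C$ is uniform and $I(A:B|D)=I(C:D)=0$.

Given $A$ and $B$, the variable $S$ is Gaussian with variance $v=(1+t^2/2)^{-1}$ and mean $\alpha M$, where $\alpha=vt/\sqrt2$. Hence $\mathbb E[C|A,B]=\frac12e^{-v/2}\sin(\alpha M)$, and Pinsker's inequality gives
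$$I(C:AB)\ge\tfrac18e^{-v}\,\mathbb E\sin^2(\alpha M)=(1+o(1))\frac{t^2}{16e}.$$
To bound $I(B:C|A)$, we compare with the distribution of mean $\frac12e^{-v/2}\sin(\alpha A)$, which depends on $A$ only. The relative entropy is at most the $\chi^2$-divergence, so
$$I(B:C|A)\le\tfrac13\alpha^2\,\mathbb E(M-A)^2\le t^4/12 .$$
The same bound holds for $I(A:C|B)$.

To obtain finite alphabets, round $D$ to a finite grid before forming $A$ and $B$, and then round $A$ and $B$. Both steps preserve $I(A:B|D)=I(C:D)=0$. As the first grid is refined and enlarged, the law of $(A,B,C)$ converges in total variation. Since $C$ is binary, $I(C:A)$, $I(C:B)$ and $I(C:AB)$ converge as well. They also converge as the second grid is refined and enlarged. As $16e<50$, the claim follows. ∎

> **Summary of Section 3**
> * The Linden-Winter conjecture fails, even for classical states.
> * The violation $\Delta$ can diverge while $\varepsilon$ tends to zero.
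> * For a binary system $C$ it can be of order $\sqrt\varepsilon$.

## 4 Approximate double Markov chains

If $\varepsilon=0$, then $\sqrt{\rho_{ABC}}=G\sqrt{\rho_{AB}}$, where $G$ is the square root of the state of $C$ given the shared random variable. This $G$ is Hermitian and can be taken to act on either $AC$ or $BC$. We now prove a robust version of this fact.

Until Theorem 4.3 we assume that $\rho_{ABC}$ has full rank. Let $\Omega=\sqrt{\rho_{AB}}\otimes\mathbb 1_C$, and for $X\in\{A,B,AB\}$ define
$$Y^X_t=\rho_X^{it}\,\rho_{XC}^{1/2}\,\rho_X^{-1/2-it}.$$
Note that $\operatorname{tr}_C(Y_t^X)^\dagger Y_t^X=\mathbb 1_X$. We use the probability density $\beta$ and its Fourier transform,
$$\beta(t)=\frac{\pi}{2\cosh^2\pi t},\qquad\hat\beta(\omega)=\int\beta(t)e^{it\omega}dt=\frac{\omega/2}{\sinh(\omega/2)}.$$

### 4.1 One Markov condition

The first lemma is a quantitative form of Petz's sufficiency criterion [Pet86]. Its proof follows the interpolation method of [Wil15, JRSWW18], and related Hilbert-Schmidt estimates appear in [CV20].

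**Lemma 4.1.** *We have*
$$\int\beta(t)\,\|(Y^A_t-Y^{AB}_t)\Omega\|_2^2\,dt\le2I(B:C|A),$$
*and likewise with $A$ and $B$ exchanged.*

*Proof.* Define
$$f(z)=\operatorname{tr}\big[\rho_{ABC}^{1-z}\rho_{AC}^z\rho_A^{-z}\rho_{AB}^z\big],\qquad\chi=1-\operatorname{Re}f .$$
The function $f$ is entire and bounded on the strip $0\le\operatorname{Re}z\le\frac12$. It satisfies $f(0)=1$ and $f'(0)=-I(B:C|A)$.

Let $U_t^X=\rho_X^{it}\rho_{XC}^{-it}$ and $V_t^X=\rho_{XC}^{1/2+it}\rho_X^{-1/2-it}$. The matrix $U^X_t$ is unitary and $\|V_t^X\Omega\|_2=1$. Expanding the squares shows that
$$\|(U_t^A-U_t^{AB})\sqrt{\rho_{ABC}}\|_2^2=2\chi(it),\qquad\|(V_t^A-V_t^{AB})\Omega\|_2^2=2\chi(\tfrac12+it).\tag{4.1}$$
In particular, $\chi$ is nonnegative on the boundary of the strip. For $0<x<\frac12$ the Poisson formula reads
$$\chi(x)=\int\Big[\frac{\sin(2\pi x)\,\chi(it)}{\cosh2\pi t-\cos2\pi x}+\frac{\sin(2\pi x)\,\chi(\frac12+it)}{\cosh2\pi t+\cos2\pi x}\Big]dt .$$
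We divide by $x$ and let $x\to0$. Fatou's lemma gives
$$I(B:C|A)\ge\int\Big[\frac{\pi\,\chi(it)}{\sinh^2\pi t}+\frac{\pi\,\chi(\frac12+it)}{\cosh^2\pi t}\Big]dt\ge2\int\beta(t)\big[\chi(it)+\chi(\tfrac12+it)\big]dt.\tag{4.2}$$
As $Y_t^X=U_t^XV_t^X$, we have
$$(Y_t^A-Y_t^{AB})\Omega=U_t^A(V_t^A-V_t^{AB})\Omega+(U_t^A-U_t^{AB})\sqrt{\rho_{ABC}}\,\rho_{ABC}^{it}\rho_{AB}^{-it}.$$
By (4.1) the squared norm of this matrix is at most $4\chi(it)+4\chi(\frac12+it)$. Equation (4.2) completes the proof. ∎

### 4.2 Two Markov conditions

Let $P_p$ be the spectral projector of $\rho_X$ for the eigenvalue $p$. The measure
$$\mu_X=\sum_{p,q}\|P_p\sqrt{\rho_{XC}}P_q\|_2^2\;\delta_{\log(p/q)}$$
is a symmetric probability measure on $\mathbb R$. It is concentrated at zero exactly if $\rho_X$ commutes with $\rho_{XC}$. For a function $g$ on $\mathbb R$ we set
$$T_X[g]=\sum_{p,q}g\big(\log(p/q)\big)\,q^{-1/2}\,P_p\sqrt{\rho_{XC}}P_q .$$
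Then $Y_t^X=T_X[e^{it\omega}]$, and
$$\|T_X[g]\,\Omega\|_2^2=\int|g|^2d\mu_X,\qquad\|T_X[g]^\dagger\,\Omega\|_2^2=\int e^\omega|g|^2d\mu_X.\tag{4.3}$$

The next lemma combines the two Markov conditions. It can be read as a quantitative relative of the no-broadcasting theorem [BCFJS96].

**Lemma 4.2.** $\displaystyle\int\tanh^2(\omega/2)\,d(\mu_A+\mu_B)\le16\,\varepsilon$.

*Proof.* Let $x$ act on $AC$ and $y$ on $BC$. In a basis of $C$, the entries of $x$ act on $A$ and those of $y$ act on $B$. They commute, so $\operatorname{tr}\rho_{AB}x^\dagger y=\operatorname{tr}\rho_{AB}yx^\dagger$. The cross terms of $\|(x-y)\Omega\|_2^2$ and $\|(x-y)^\dagger\Omega\|_2^2$ are therefore equal. The second of these norms is nonnegative, which gives
$$\|x\Omega\|_2^2-\|x^\dagger\Omega\|_2^2+\|y\Omega\|_2^2-\|y^\dagger\Omega\|_2^2\le\|(x-y)\Omega\|_2^2.\tag{4.4}$$

We apply this to $x=T_A[g_\nu]$ and $y=T_B[g_\nu]$, where
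$$g_\nu(\omega)=\frac1{\sqrt{2\pi}}\int\sqrt{\beta(t)}\,e^{it(\omega-\nu)}dt=\frac1{2\cosh((\omega-\nu)/2)}.$$
By Plancherel's theorem and Lemma 4.1,
$$\int\|(T_A[g_\nu]-T_B[g_\nu])\Omega\|_2^2\,d\nu=\int\beta(t)\|(Y_t^A-Y_t^B)\Omega\|_2^2\,dt\le4\varepsilon .$$
We now integrate (4.4) over $\nu\le-\log3$. On this range $\int g_\nu(\omega)^2d\nu=(1+3e^\omega)^{-1}$, so (4.3) yields
$$\int\frac{1-e^\omega}{1+3e^\omega}\,d(\mu_A+\mu_B)\le4\varepsilon .$$
The measures are symmetric, so the integrand can be replaced by its even part. This is
$$\frac{(e^\omega-1)^2}{(e^\omega+3)(3e^\omega+1)}\ge\frac{(e^\omega-1)^2}{4(e^\omega+1)^2}=\tfrac14\tanh^2(\omega/2).\qquad∎$$

### 4.3 The structure theorem

**Theorem 4.3.** *For every state $\rho_{ABC}$ there are Hermitian matrices $G_A$ on $AC$ and $G_B$ on $BC$ such that, for $X=A,B$,*
$$\operatorname{tr}_CG_X^2\le2\cdot\mathbb 1_X\qquad\text{and}\qquad\big\|G_X\sqrt{\rho_{AB}}-\sqrt{\rho_{ABC}}\big\|_2\le15\sqrt\varepsilon .$$

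*Proof.* By continuity and compactness we may assume full rank. We treat $X=A$, the other case being symmetric. Let $G_A=T_A[g]$ with $g(\omega)=e^{-\omega/4}/\cosh(\omega/2)$. The coefficient of $P_p\sqrt{\rho_{AC}}P_q$ is then $2(pq)^{1/4}/(p+q)$, so $G_A$ is Hermitian.

A contour shift shows that $g(\omega)=\int\kappa(t)e^{it\omega}dt$ with $\kappa(t)=1/\cosh\pi(t-i/4)$. We have $|\kappa(t)|\le\sqrt2/\cosh\pi t$, and hence $\int|\kappa|\le\sqrt2$. The map $x\mapsto\|\operatorname{tr}_Cx^\dagger x\|_\infty^{1/2}$ is a norm, and it equals one on $Y_t^A$. As $G_A=\int\kappa(t)Y_t^Adt$, the first claim follows.

For the second claim, let $\bar Y^X=\int\beta(t)Y_t^Xdt=T_X[\hat\beta]$. We pass from $G_A\Omega$ to $\sqrt{\rho_{ABC}}$ in three steps.

First, $1/\cosh(\omega/2)\le\hat\beta\le1$ and $|e^{-\omega/4}-1|\le\sinh(|\omega|/2)$. Thus both $g$ and $\hat\beta$ are within $|\tanh(\omega/2)|$ of $1/\cosh(\omega/2)$. Equation (4.3) and Lemma 4.2 give
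$$\|(G_A-\bar Y^A)\Omega\|_2\le8\sqrt\varepsilon .$$

Second, $\|(\bar Y^A-\bar Y^{AB})\Omega\|_2\le\sqrt{2\varepsilon}$ by Lemma 4.1 and convexity.

Third, consider the variances
$$v_X^2=\int\beta(t)\|(Y_t^X-\bar Y^X)\Omega\|_2^2\,dt=\int(1-\hat\beta^2)\,d\mu_X .$$
As $1-\hat\beta^2\le\tanh^2(\omega/2)$, Lemma 4.2 gives $v_A\le4\sqrt\varepsilon$. Subtracting the mean is a contraction in $L^2(\beta)$, so Lemma 4.1 gives $v_{AB}\le v_A+\sqrt{2\varepsilon}$. Moreover,
$$\|\bar Y^{AB}\Omega-\sqrt{\rho_{ABC}}\|_2^2=\int(1-\hat\beta)^2d\mu_{AB}\le v_{AB}^2 .$$

The three steps add up to at most $(12+2\sqrt2)\sqrt\varepsilon$. ∎

> **Summary of Section 4**
> * If $\varepsilon$ is small, $\sqrt{\rho_{ABC}}$ is approximated by multiplying $\sqrt{\rho_{AB}}$ with a Hermitian matrix on $AC$, and also with one on $BC$.
> * The error is at most $15\sqrt\varepsilon$, in every dimension.

## 5 Inequalities without constraints

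In the proofs of this section we assume $d=|C|\ge2$ and $\varepsilon>0$. The case $d=1$ is trivial, and the case $\varepsilon=0$ is Theorem 3.2, with all error terms containing $\varepsilon$ read as zero. We write
$$L=\log\frac{2d}{\min\{\varepsilon,1\}},\qquad m=d^2,\qquad\eta=225\,\varepsilon .$$

Expand the matrices of Theorem 4.3 in an orthonormal basis $\tau_1,\dots,\tau_m$ of Hermitian matrices on $C$,
$$G_A=\sum_ja_j\otimes\tau_j,\qquad G_B=\sum_jb_j\otimes\tau_j .$$
The observables $a_j$ on $A$ and $b_j$ on $B$ satisfy $\sum_ja_j^2\le2$ and $\sum_jb_j^2\le2$. The matrices $G_A\Omega$ and $G_B\Omega$, as well as the adjoint $\Omega G_A$, are within $\sqrt\eta$ of $\sqrt{\rho_{ABC}}$. Hence
$$\sum_j\operatorname{tr}\rho_{AB}(a_j-b_j)^2\le4\eta,\qquad\sum_j\big\|[a_j,\sqrt{\rho_{AB}}]\big\|_2^2\le4\eta.\tag{5.1}$$

### 5.1 Replacing the shared random variable

The first lemma adapts the proof of Theorem 3.2 in [Maj17] to an arbitrary measurement.

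**Lemma 5.1.** *If $Z$ is the outcome of a measurement on $A$, then*
$$\Delta\le\varepsilon+I(B:C|Z)+I(Z:CD|B).$$

*Proof.* The chain rule and strong subadditivity give
$$\begin{aligned}
I(C:AB)&\le\varepsilon+I(C:B)\le\varepsilon+I(B:C|Z)+I(C:Z),\\
I(C:Z)&\le I(C:D)+I(C:Z|D),\\
I(C:Z|D)&\le I(Z:B|D)+I(Z:C|BD)\le I(Z:B|D)+I(Z:CD|B).
\end{aligned}$$
By data processing, $I(Z:B|D)\le I(A:B|D)$. ∎

The term $I(B:C|Z)$ is small if $Z$ predicts each of Bob's observables.

**Lemma 5.2.** *Let $Z$ be the outcome of a measurement on $A$, and let $\rho^z$ be the conditional states. For real functions $\hat b_j$ of the outcome, put*
$$V=\mathbb E\sum_j\operatorname{tr}\rho_B^Z\big(b_j-\hat b_j(Z)\big)^2 .$$
*Then $I(B:C|Z)\le4L(3\eta+2V)$.*

*Proof.* Let $M_z$ be the POVM density, $p(z)=\operatorname{tr}M_z\rho_A$ and $g_z=\sum_j\hat b_j(z)\tau_j$. Define
$$v_z=p(z)^{-1/2}M_z^{1/2}\sqrt{\rho_{ABC}},\qquad w_z=p(z)^{-1/2}M_z^{1/2}g_z\Omega .$$
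The $BC$ marginals of $v_zv_z^\dagger$ and $w_zw_z^\dagger$ are $\rho_{BC}^z$ and $\rho_B^z\otimes g_z^2$. Let $\pi_z$ be the state proportional to $g_z^2$, or any state if $g_z=0$. The distance of the unit vector $v_z$ from the line through $w_z$ is at most $\|v_z-w_z\|_2$. Uhlmann's theorem therefore gives
$$1-F(\rho_{BC}^z,\rho_B^z\otimes\pi_z)^2\le\|v_z-w_z\|_2^2 .$$
Writing $\sqrt{\rho_{ABC}}-g_z\Omega=(\sqrt{\rho_{ABC}}-G_B\Omega)+(G_B-g_z)\Omega$, we see that the right-hand side has mean at most $2\eta+2V$. Apply Lemma 2.1 with $\lambda=\min\{\varepsilon,1\}\le\eta$ for each $z$, and average. ∎

### 5.2 Sequential noisy measurements

A measurement of an observable $a$ with noise $\sigma$ has the Kraus operators
$$K_z=(2\pi\sigma^2)^{-1/4}\exp\Big(-\frac{(z-a)^2}{4\sigma^2}\Big),\qquad z\in\mathbb R .$$
Jointly with all systems other than $A$, its outcome is distributed as $\alpha+\sigma N$. Here $\alpha$ is the outcome of the projective measurement of $a$, and $N$ is an independent standard Gaussian. We write $h_0=h(\sigma N)$.

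Fix indices $j_1,\dots,j_T$, and let Alice measure $a_{j_1},\dots,a_{j_T}$ in this order with noise $\sigma$. Call the outcomes $Z_1,\dots,Z_T$ and set $Z^k=(Z_1,\dots,Z_k)$. Let $\rho^{(k)}$ be the state of $AB$ after $k$ steps, averaged over the outcomes.

**Lemma 5.3.** *For every positive semidefinite matrix $R$ on $AB$,*
$$\operatorname{tr}\rho^{(k)}R\le2\operatorname{tr}\rho_{AB}R+\frac{\|R\|_\infty}{\sigma^2}\sum_{i\le k}\big\|[a_{j_i},\sqrt{\rho_{AB}}]\big\|_2^2 .$$

*Proof.* The averaged channel of step $i$ is $\Phi_i(x)=\mathbb E\,e^{\mathrm ipa_{j_i}}xe^{-\mathrm ipa_{j_i}}$, where $p$ is a centered Gaussian of variance $1/(4\sigma^2)$. It multiplies the block between the eigenvalues $\alpha$ and $\alpha'$ by $e^{-(\alpha-\alpha')^2/(8\sigma^2)}$. So $0\le\Phi_i\le1$ as an operator on Hilbert-Schmidt space, and for $\xi=\sqrt{\rho_{AB}}$,
$$e_i:=\langle\xi,(1-\Phi_i)\xi\rangle\le\frac{\|[a_{j_i},\xi]\|_2^2}{8\sigma^2}.$$

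Let $\xi_i=\Phi_i\cdots\Phi_1\xi$ and $y=1-\langle\xi,\xi_k\rangle$. Arguing as in the quantum union bound [Gao15, OV22], we get
$$y=\sum_{i\le k}\langle\xi,(1-\Phi_i)\xi_{i-1}\rangle\le\Big(\sum_{i\le k}e_i\Big)^{1/2}\big(1-\|\xi_k\|_2^2\big)^{1/2}\le\Big(2y\sum_{i\le k}e_i\Big)^{1/2}.$$
The first inequality uses the Cauchy-Schwarz inequality and $1-\Phi_i\le1-\Phi_i^2$, after which the second sum telescopes. The second one is equivalent to $\|\xi-\xi_k\|_2^2\ge0$. Hence $y\le2\sum_ie_i$.

Let $W$ be the product of the independent random unitaries of the first $k$ steps. Then $\mathbb E\|W\xi W^\dagger-\xi\|_2^2=2y$, and so
$$\operatorname{tr}\rho^{(k)}R=\mathbb E\|R^{1/2}W\xi W^\dagger\|_2^2\le2\|R^{1/2}\xi\|_2^2+4y\|R\|_\infty .\qquad∎$$

Let $n_k$ be distributed as the outcome of the observable $a_{j_k}-b_{j_k}$ in the state $\rho^{(k-1)}$, and define
$$\ell_k=I(n_k:n_k+\sigma N)=h(n_k+\sigma N)-h_0 .$$

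**Lemma 5.4.** *For all $k$, we have $h(Z_k|B)\le h_0+\ell_k$ and $I(Z^k:CD|B)\le\sum_{i\le k}\ell_i$.*

*Proof.* If Bob measures $b_{j_k}$, the difference between $Z_k$ and his outcome is distributed as $n_k+\sigma N$. Data processing gives the first claim. Strong subadditivity then gives $h(Z^k|B)\le kh_0+\sum_{i\le k}\ell_i$. Note that Bob's observables need not be jointly measurable for this step.

On the other hand, $h(Z_i|Z^{i-1}BCD)\ge h_0$. This follows by representing $Z_i$ as $\alpha+\sigma N$ and conditioning on $\alpha$ as well. Summing over $i$ gives $h(Z^k|BCD)\ge kh_0$. ∎

### 5.3 The Zhang-Yeung inequality up to logarithms

For the main theorem, Alice measures randomly chosen observables with constant noise. Each step reveals an amount of information proportional to the remaining variance, as in stochastic localization [Eld20, EM22]. Comparing this with the information still available forces $I(B:C|Z^k)$ to become small.

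**Theorem 5.5.** *There is a universal constant $c$ such that all finite-dimensional states $\rho_{ABCD}$ and all $s\ge1$ satisfy*
$$I(C:AB)\le I(C:D)+I(A:B|D)+\frac1s\,I(A:B|C)+c\,s^2L^4\varepsilon,$$
*where $\varepsilon=I(A:C|B)+I(B:C|A)$ and $L=\log(2|C|/\min\{\varepsilon,1\})$.*

*Proof.* As $\Delta\le2\log d\le2L$ and $L>1$, we may assume that $\varepsilon<1$ and $s\le1/\varepsilon$. Set
$$J=I(A:B|C),\qquad\sigma^2=2,\qquad S=\lceil2049\,sL^2\rceil,\qquad T=Sm .$$
Draw $j_1,\dots,j_T$ independently and uniformly. We apply the preceding lemmas to each fixed sequence, and all quantities below are averaged over this choice.

*The leakage is small.* Let $R=\sum_j(a_j-b_j)^2$, which satisfies $R\le8$. Lemma 5.3 and (5.1) give, for all $k\le T$,
$$\operatorname{tr}\rho^{(k)}R\le8\eta+16S\eta\le24S\eta.\tag{5.2}$$
Gaussians maximize the entropy for a given variance, so $\ell_k\le\mathbb En_k^2/(2\sigma^2)$. As $j_k$ is independent of the earlier steps, this is at most $6S\eta/m$. Therefore
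$$\sum_{k\le T}\ell_k\le\Gamma:=6S^2\eta .$$
With $u_k=I(B:C|Z^k)$, Lemmas 5.1 and 5.4 show that
$$\Delta\le\varepsilon+u_k+\Gamma\qquad\text{for all }k\le T.\tag{5.3}$$

*The variance controls $u_k$.* Let $w_k$ be the expected sum over $j$ of the variances of the $a_j$ in the state after $k$ steps, conditioned on $Z^k$. In Lemma 5.2, take $\hat b_j$ to be the conditional mean of $a_j$. Then $V\le48S\eta+2w_k$ by (5.2), and hence
$$u_k\le16Lw_k+\zeta,\qquad\zeta:=400LS\eta.\tag{5.4}$$

*The available information controls the variance.* Given $Z^k$, the next outcome is distributed as $\alpha+\sigma N$ with $|\alpha|\le\sqrt2$. By Hoeffding's lemma its law is sub-Gaussian with variance proxy $4$. By the variational formula for the relative entropy, any distribution whose mean differs from the mean of this law by $x$ has relative entropy at least $x^2/8$ with respect to it. Applying this to the conditional laws given $\alpha$ shows that $I(\alpha:\alpha+\sigma N)\ge\operatorname{Var}(\alpha)/8$. Averaging over $Z^k$ and $j_{k+1}$ gives
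$$h(Z_{k+1}|Z^k)-h_0\ge\frac{w_k}{8m}.$$
Let $Z'=(Z_{k+1},\dots,Z_T)$. We bound
$$\begin{aligned}
\frac1{8m}\sum_{i=k}^{T-1}w_i&\le h(Z'|Z^k)-(T-k)h_0\\
&\le I(Z':B|Z^k)+\Gamma\\
&\le u_k+I(Z':B|CZ^k)+\Gamma\\
&\le u_k+J+\Gamma .
\end{aligned}\tag{5.5}$$
The second line uses $h(Z'|BZ^k)\le\sum_{i>k}h(Z_i|B)$ and Lemma 5.4. The third follows from the chain rule and strong subadditivity. The last uses $I(Z':B|CZ^k)\le I(Z^T:B|C)\le J$.

*Some $u_k$ is small.* We claim that there is a $k<T$ with
$$v_k:=u_k-\zeta\le\frac{J+\Gamma+\zeta}s+\varepsilon.\tag{5.6}$$
Suppose not. Put $M=128Lm$ and $r_k=\sum_{i=k}^{T-1}v_i$. Equations (5.4) and (5.5) give
$$r_k\le M(v_k+\zeta+J+\Gamma)\le2Ms\,v_k ,$$
so $r_{k+1}=r_k-v_k\le(1-\frac1{2Ms})r_k$. As $v_0\le2\log d$ and $s\le1/\varepsilon$, the initial value satisfies
$$r_0\le512L^2d^2/\varepsilon=128L^2e^{2L}\varepsilon\le e^{8L}\varepsilon ,$$
where we used $e^L\ge4$. The choice of $S$ ensures that $T-1\ge16MsL$. Thus $v_{T-1}=r_{T-1}\le e^{-8L}r_0\le\varepsilon$, which contradicts the assumption.

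Combining (5.3) and (5.6), we obtain $\Delta\le J/s+2(\varepsilon+\Gamma+\zeta)$. Here $\Gamma=O(s^2L^4\varepsilon)$ and $\zeta=O(sL^3\varepsilon)$, with universal constants. ∎

The identity $I(A:B)=I(A:B|C)+I(C:AB)-\varepsilon$ turns the case $s=1$ into the following version of (3.1).

**Corollary 5.6.** *With $c$ and $L$ as in Theorem 5.5, all finite-dimensional four-party states satisfy*
$$I(A:B)\le2I(A:B|C)+I(A:B|D)+I(C:D)+cL^4\big[I(A:C|B)+I(B:C|A)\big].$$

Theorems 3.1 and 3.2 leave open whether the entropy vectors they exclude can be approached. Any such approach needs very large systems.

**Corollary 5.7.** *For all $\gamma,K>0$ there are $c',\varepsilon_0>0$ with the following property. Every finite-dimensional state with $\Delta\ge\gamma$, $I(A:B|C)\le K$ and $\varepsilon\le\varepsilon_0$ has $|C|\ge\exp(c'\varepsilon^{-1/4})$.*

*Proof.* Theorem 5.5 with $s=\max\{1,2K/\gamma\}$ gives $L^4\ge\gamma/(2cs^2\varepsilon)$. For $\varepsilon<1$ we have $\log|C|=L-\log(2/\varepsilon)$, and $\log(2/\varepsilon)=o(\varepsilon^{-1/4})$. ∎

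### 5.4 The optimal exponent for fixed dimension

If we accept a polynomial dependence on $|C|$, the term $I(A:B|C)$ is not needed. Alice then measures each observable once, with small noise.

**Theorem 5.8.** *There is a universal constant $c$ such that, with $\varepsilon$ and $L$ as in Theorem 5.5, all finite-dimensional four-party states satisfy*
$$I(C:AB)\le I(C:D)+I(A:B|D)+c\,|C|^2L\sqrt\varepsilon .$$

*Proof.* As $\Delta\le2L$, we may assume that $\sqrt\eta\le\frac12$. Take $T=m$, $j_k=k$ and $\sigma^2=\sqrt\eta$. By Lemma 5.3 and (5.1), every $R\ge0$ satisfies
$$\operatorname{tr}\rho^{(k)}R\le2\operatorname{tr}\rho_{AB}R+4\sqrt\eta\,\|R\|_\infty.\tag{5.7}$$

We use Lemma 5.2 with $\hat b_k=Z_k$. As $(a_k-b_k)^2\le8$, Equations (5.7) and (5.1) give
$$V=m\sigma^2+\sum_k\mathbb En_k^2\le33m\sqrt\eta+8\eta .$$
Thus $I(B:C|Z^m)=O(mL\sqrt\eta)$.

It remains to bound the leakage. For any distribution $Q$ we have $\ell_k\le\mathbb E\,D(\mathcal N(n_k,\sigma^2)\|Q)$, where $\mathcal N$ denotes the normal distribution. We choose
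$$Q=(1-\sigma^2)\,\mathcal N(0,\sigma^2)+\sigma^2\,\mathcal N(0,9).$$
Bounding $Q$ from below by either of its two terms, and using $n_k^2\le8$ and $\sigma^2\le\frac12$, we get
$$\ell_k\le2\sigma^2+\mathbb E\min\Big\{\frac{n_k^2}{2\sigma^2},\Lambda\Big\},\qquad\Lambda=\log\frac3{\sigma^3}=O(L).$$
Now apply (5.7) to $R=\min\{(a_k-b_k)^2/(2\sigma^2),\Lambda\}$ and sum over $k$. With (5.1), this gives
$$\sum_k\ell_k\le2m\sqrt\eta+4\sqrt\eta+4m\Lambda\sqrt\eta=O(mL\sqrt\eta).$$
Lemmas 5.1 and 5.4 complete the proof. ∎

By Theorem 3.5, the exponent $\frac12$ cannot be improved, even for a classical bit $C$. By Theorem 3.4, the factor $|C|^2$ cannot be replaced by a power of $\log|C|$, and the term $I(A:B|C)$ cannot be dropped from Theorem 5.5.

> **Summary of Section 5**
> * The Zhang-Yeung inequality holds for all finite-dimensional four-party states once two coefficients are multiplied by $cL^4$.
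> * The generalized Linden-Winter inequality is violated by at most $c|C|^2L\sqrt\varepsilon$, whatever the dimensions of $A$, $B$ and $D$.
> * For fixed $|C|$, this is optimal up to the factor $L$.

## Conclusion

The linear penalty conjectured by Linden and Winter does not exist. For fixed $|C|$, the right penalty is the square root of the Markov defect, up to a logarithm. A nearly linear penalty becomes possible once $I(A:B|C)$ is included, as it is in the classical inequalities.

We have not shown that the four-party quantum entropy cone is smaller than the von Neumann cone. This would follow if the factor $L^4$ in Corollary 5.6 could be replaced by a constant, and we do not know whether it can. Two smaller questions also remain: whether $s^2$ in Theorem 5.5 can be lowered to $s$, as in the classical case, and which power of $|C|$ is needed in Theorem 5.8.
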